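# Delimiting the conditional-logical characterization of minimum cross-entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kern-Isberner characterized the principle of minimum cross-entropy (ME) for probabilistic conditionals by four postulates: conditional preservation, a continuous functional concept, logical consistency and representation invariance. We determine which of them can be omitted, on any vocabulary of at least three binary variables. The functional concept together with either one of the last two postulates already characterizes ME, and every characterizing subset contains one of these two pairs.

Our main construction shows that the regularity clauses of the functional concept cannot all be deleted. For every subfield $K$ of the reals with fewer than continuum many elements, we use the axiom of choice to build an operator that meets all the remaining requirements and agrees with ME exactly for the probabilities in $K$. The case $K=\mathbb Q$ is extreme, since agreement for rational probabilities is forced.

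If the functional concept is dropped altogether, then forcing the ME-answer on all positive priors for one rule between two variables takes $(1+o(1))\log_2\log_2 b$ variables, where $b$ is the denominator of the rule's probability. For an irrational probability no finite vocabulary suffices.

*Keywords:* Probabilistic reasoning; Minimum cross-entropy; Conditionals; Independence of postulates; Functional equations

## 1. Introduction

A set $\mathcal R$ of probabilistic rules rarely determines a distribution. Anyone who holds a prior $P$ and learns $\mathcal R$ must therefore select a posterior, and the usual selection is the model of $\mathcal R$ with least cross-entropy relative to $P$. Axiomatic characterizations justify this choice by deriving it from simpler demands. To judge such a justification, one needs to know which demands are responsible for the conclusion.

Kern-Isberner [7] (see also [8]) gave a characterization that stays within the language of conditionals. Informally, its postulates are:

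- (P1) *conditional preservation*: each rule acts by one factor on the worlds that confirm it and by another on the worlds that refute it;
- (P2) a *functional concept*: these two factors are fixed continuous functions of their quotient and of the probability of the rule;
- (P3) *logical consistency*: first adjusting to a part of $\mathcal R$ does not alter the result of adjusting to $\mathcal R$;
- (P4) *representation invariance*: equivalent rule sets lead to the same posterior.

This paper shows how far that theorem can be improved by deleting hypotheses. We assume at least three variables throughout. Either (P3) or (P4) can be deleted, but not both, and (P2) cannot be deleted. Postulate (P2) consists of an algebraic *functional form* and of *regularity clauses*, and we separate their effects. For a single rule that splits the worlds into confirming, refuting and unaffected ones, the outcome is as follows.

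| Assumed besides (P1), (P3), (P4) | Probabilities for which ME is forced |
|---|---|
| nothing | finitely many on each vocabulary |
| the functional form | exactly the rational ones |
| the functional form, measurable in the quotient | all |

The second line requires the most work. We construct a discontinuous logarithm for which the equations defining the ME-distribution remain solvable, for every prior and every rule set at once.

The closest earlier result is the main theorem of [7]. Its proof uses (P3) to make the factors powers of their quotient, and then uses (P4) and continuity to find the exponents. We know of no earlier analysis of the independence of these postulates. Shore and Johnson [11], Paris and Vencovská [10], Csiszár [5], and recently Trésor, van de Laar and de Vries [12] characterize entropy methods using constraints more general than conditionals; (P3) corresponds to transitivity in [5]. Uffink [13] argued that the axioms of [11] admit Rényi entropies. Van Fraassen, Hughes and Harman [14] described rivals to ME for a single conditional. Our examples must in addition treat all sets of conditionals coherently.

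Discontinuous additive functions go back to Hamel [6], and they are a familiar source of irregular information measures [2]. Substituting one for the logarithm does not settle our question, because a posterior is defined implicitly and need not exist after the substitution. The idea of building an exponentiation by adjoining generic solutions of equations is taken from Zilber [15,16], who worked over algebraically closed fields. Our construction takes place on the positive reals and rests on Birch's theorem [3]. The sign argument in Section 5 is in the spirit of the conditions of Müller, Hofbauer and Regensburger [9] for generalized polynomial maps.

Sections 2 and 3 fix the framework. Section 4 treats operators without a functional concept. Sections 5 and 6 combine the functional form with (P3) and with (P4), respectively. Section 7 presents the discontinuous operators, Section 8 states the main theorem, and Section 9 lists open questions. The proofs are collected in the Appendix.

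## 2. Probabilistic conditionals

Fix $m\ge3$ binary variables. Let $\Omega$ be the set of the $N=2^m$ worlds, and identify formulas with subsets of $\Omega$. A distribution $P$ has probability vector $p\in\mathbb R^\Omega$. For any vector $z$ we put $z(A)=\sum_{\omega\in A}z(\omega)$, and $\mathbf 1_A$ is the indicator of $A$. Quotients and logarithms of vectors are taken coordinatewise. We write $\mathbb R^+$ for the positive reals and $\mathfrak c$ for the cardinality of $\mathbb R$.

A distribution $Q$ is a *model* of the conditional, or *rule*, $r=A\rightsquigarrow B[x]$ if $q(A)>0$ and $q(AB)=xq(A)$. The equation says that $q$ is orthogonal to
$$w_r=\mathbf 1_{AB}-x\mathbf 1_A .$$
A *fact* $B[x]$ is a rule with $A=\Omega$. We call $r$ *proper* if $0<x<1$ and $AB$, $A\overline B$, $\overline A$ are nonempty.

Let $\mathcal R=\{A_i\rightsquigarrow B_i[x_i]\}_i$ be a finite rule set with a *$P$-continuous* model, that is, a model whose support lies in that of $P$. Let $S=S(P,\mathcal R)$ be the union of the supports of all such models. Regarding $\mathbb R^S$ as a subspace of $\mathbb R^\Omega$, put
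$$T=T(P,\mathcal R)=\{z\in\mathbb R^S: z\perp w_r\text{ for all }r\in\mathcal R\},\qquad T_0=\{z\in T:z(\Omega)=0\}.$$
A suitable mixture of models has support $S$. Hence a distribution with support $S$ is a model iff it lies in $T$, and $T$ is the linear span of the $P$-continuous models.

As in [7], zeros must be explicit. The pair $(P,\mathcal R)$ is *admissible* if $S$ arises from the support of $P$ by deleting the worlds in $A_i\overline{B_i}$ with $x_i=1$ and the worlds in $A_iB_i$ with $x_i=0$. An *operator* $*$ assigns to each admissible pair a $P$-continuous model $P*\mathcal R$ of $\mathcal R$.

## 3. The ME-principle and its postulates

The ME-operator is denoted by $*_e$. By [7, Section 3 and Proposition 30], $P*_e\mathcal R$ is the only model $Q$ with support $S$ such that, on $S$,
$$\log(q/p)\perp T_0,\quad\text{equivalently}\quad \log(q/p)\in\operatorname{span}\{\mathbf 1,\ w_r\ (r\in\mathcal R)\}.\tag{1}$$
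We also need the following classical fact (cf. [3] and [9, Theorem 1]).

**Lemma 1** (Birch's theorem). *Let $T\subseteq\mathbb R^n$ be a subspace whose set $T_+$ of strictly positive vectors is nonempty, and let $\pi$ be the orthogonal projection onto $T$. Then $\Phi(q)=\pi(\log q)$ is a bijection $T_+\to T$ with a real-analytic inverse.*

We now state the postulates. The first is given in the equivalent form of [7, Theorem 11].

**Postulate (P1): conditional preservation.** $Q=P*\mathcal R$ is a *c-adaptation*. This means that $Q$ is a model with support $S$ and that, for suitable factors,
$$q(\omega)=\alpha_0\,p(\omega)\prod_{i:\,\omega\in A_iB_i}\alpha_i^+\prod_{i:\,\omega\in A_i\overline{B_i}}\alpha_i^-\qquad(\omega\in S).\tag{2}$$

**Postulate (P2°): functional form.** There are a function $F:(0,1)\times\mathbb R^+\to\mathbb R^+$ and constants $\kappa_0,\kappa_1>0$ such that every $P*\mathcal R$ is a c-adaptation whose factors can be chosen as
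$$(\alpha_i^+,\alpha_i^-)=\begin{cases}(\alpha_iF(x_i,\alpha_i),\,F(x_i,\alpha_i))\ \text{ for some }\alpha_i>0,&0<x_i<1,\\ (\kappa_1,0),&x_i=1,\\ (0,\kappa_0),&x_i=0.\end{cases}$$

In [7], $F$ is called $F^-$ and $\alpha F$ is called $F^+$. **Postulate (P2)** is (P2°) together with two *regularity clauses*. First, $F$ is continuous. Second, the factors for $x=0$ and $x=1$ are the limits of $(F^+,F^-)$ at $(0,0)$ and $(1,\infty)$. These limits are to be taken in $x$ first, since $\alpha^{-x}$ has no joint limit at $(0,0)$; we never use them as a hypothesis. Note that (P2°) includes (P1).

**Postulate (P3): logical consistency.** If $(P,\mathcal R_1)$ and $(P,\mathcal R_1\cup\mathcal R_2)$ are admissible, then
$$P*(\mathcal R_1\cup\mathcal R_2)=(P*\mathcal R_1)*(\mathcal R_1\cup\mathcal R_2).$$

**Postulate (P4): representation invariance.** If $\mathcal R$ and $\mathcal R'$ have the same models, then $P*\mathcal R=P*\mathcal R'$ whenever both pairs are admissible.

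The operator $*_e$ satisfies all of these, with $F(x,\alpha)=\alpha^{-x}$ and $\kappa_0=\kappa_1=1$. By (1), it is the only operator with this $F$ and these constants.

Our principal examples come from varying the two ingredients of (1), the logarithm and the space $T_0$. Let $L:\mathbb R^+\to\mathbb R$ satisfy $L(\alpha\beta)=L(\alpha)+L(\beta)$. Let $Z$ assign to every subspace $T\subseteq\mathbb R^\Omega$ a subspace $Z(T)\subseteq T$, monotonically with respect to inclusion. Define
$$\mathcal Q(P,\mathcal R)=\{Q: Q\text{ is a model of }\mathcal R\text{ with support }S,\ \ L(q/p)\perp Z(T)\}.\tag{3}$$

**Lemma 2** (Selection). *The set $\mathcal Q(P,\mathcal R)$ depends on $\mathcal R$ only through its models, and*
$$\mathcal Q(Q,\mathcal R_1\cup\mathcal R_2)=\mathcal Q(P,\mathcal R_1\cup\mathcal R_2)\quad\text{for all }Q\in\mathcal Q(P,\mathcal R_1).$$
*Consequently, if all the sets (3) are nonempty and $\chi$ is any choice function on them, then $P*\mathcal R=\chi(\mathcal Q(P,\mathcal R))$ satisfies* (P3) *and* (P4).

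## 4. Conditional preservation without a functional concept

Let $P$ be positive and let $r=A\rightsquigarrow B[x]$ be proper. There is exactly one c-adaptation of $P$ to $\{r\}$ for each value of $q(A)\in(0,1)$. We ask whether (P3) and (P4) single out the ME-value. The answer depends on the denominator of $x$. Put
$$H_N=2^{-N}(N+1)^{(N+1)/2}.$$

**Theorem 3.** *Let $r=A\rightsquigarrow B[x]$ be proper.*

(i) *Suppose that $x$ is irrational, or that $x=a/b$ in lowest terms with $b>H_N$. If $(P,\{r\})$ is admissible, then every c-adaptation of $P$ to $\{r\}$ equals $P*\{r\}$ for some operator satisfying* (P1), (P3) *and* (P4).

(ii) *Suppose that $x=a/b$ and $|\overline A|\ge3\lceil\log_2b\rceil+1$. Then every operator satisfying* (P1), (P3) *and* (P4) *has $P*\{r\}=P*_e\{r\}$ for all positive $P$.*

In (ii), the worlds outside the antecedent are used to express the ratio $a:b$ by facts alone. Thus variables that do not occur in a rule determine whether the postulates decide it.

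**Corollary 4.** *Let $m(x)$ be the least number $m\ge 3$ of variables for which* (P1), (P3) *and* (P4) *force the ME-adaptation of every positive prior to $v_1\rightsquigarrow v_2[x]$, where $v_1,v_2$ are two of the variables and $0<x<1$. If $x$ is irrational, no such number exists. If $x=a/b$ in lowest terms, then*
$$m(x)=(1+o(1))\log_2\log_2b\qquad(b\to\infty),$$
*uniformly in $a$.*

**Example 5.** In [7, Example 3], a three-variable distribution of Florida sentencing data is adjusted to the rule $m_b\rightsquigarrow d[0.03]$. ME moves the probability of the antecedent from $0.5263$ to about $0.5261$. Since $H_8<77<100$, Theorem 3(i) applies. On this vocabulary, (P1), (P3) and (P4) permit every value in $(0,1)$.

## 5. Logical consistency

The functional concept is therefore needed. It does not suffice alone.

**Example 6.** Put $k(x)=1+x(1-x)$ and define
$$P*\mathcal R=P'*_e\mathcal R,\qquad p'(\omega)\propto p(\omega)\prod_{i:\,\omega\in A_i}k(x_i).$$
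This operator satisfies (P2) with $F(x,\alpha)=k(x)\alpha^{-x}$ and $\kappa_0=\kappa_1=1$. It differs from $*_e$ for every positive prior and every single proper rule.

In [7, Section 6], (P3) is shown to give $F(x,\alpha)=\alpha^{c(x)}$, and the exponent is then determined from (P4). But the functional form contains a further demand: a posterior of that form must exist for every admissible pair. This alone determines the exponent. If $c(x)\ne-x$ for some $x$, then a set of at most two conditionals and two facts has no such posterior for a suitable prior.

**Theorem 7.** *Let $*$ satisfy* (P2°) *and* (P3)*, and let $F(x,\cdot)$ be Lebesgue measurable for each $x$. Then $*=*_e$.*

No regularity in $x$ is assumed here.

## 6. Representation invariance

We now keep (P4) in place of (P3), and at first assume no regularity at all. Representation invariance then imposes the laws of exponents on $F$.

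**Definition 8** (*Exponentiation*). An *exponentiation* is a map $(\alpha,x)\mapsto\alpha^{\langle x\rangle}$ from $\mathbb R^+\times\mathbb R$ to $\mathbb R^+$ such that
$$(\alpha\beta)^{\langle x\rangle}=\alpha^{\langle x\rangle}\beta^{\langle x\rangle},\quad \alpha^{\langle x+y\rangle}=\alpha^{\langle x\rangle}\alpha^{\langle y\rangle},\quad(\alpha^{\langle x\rangle})^{\langle y\rangle}=\alpha^{\langle xy\rangle},\quad\alpha^{\langle1\rangle}=\alpha .$$

**Theorem 9.** *Let $*$ satisfy* (P2°) *and* (P4)*. Then $\kappa_0=\kappa_1=1$, and there is a unique exponentiation with $F(x,\alpha)=\alpha^{\langle-x\rangle}$ for $0<x<1$.*

The factors of a rule are thus $\alpha^{\langle1-x\rangle}$ and $\alpha^{\langle-x\rangle}$. We measure the agreement with ME by
$$K(*)=\{x\in\mathbb R:\alpha^{\langle x\rangle}=\alpha^x\text{ for all }\alpha>0\}.$$

**Corollary 10.** *Let $*$ satisfy* (P2°) *and* (P4).

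(i) *$K(*)$ is a subfield of $\mathbb R$. If all probabilities in $\mathcal R$ lie in $K(*)$, in particular if they are rational, then $P*\mathcal R=P*_e\mathcal R$.*

(ii) *If a proper rule $r$ has its probability outside $K(*)$, then $P*\{r\}\ne P*_e\{r\}$ for some positive $P$.*

(iii) *We have $*=*_e$ if every $F(x,\cdot)$ is measurable. The same holds if every $F(\cdot,\alpha)$ is measurable or is bounded on some interval.*

So (P3) can be deleted from the characterization, just as (P4) can.

## 7. A discontinuous functional concept

After Theorem 29 of [7] it is remarked that continuity, especially at the probabilities $0$ and $1$, is essential to the derivation. The last two sections show that the limit clause is dispensable and that continuity can be weakened considerably. Since the mere existence of posteriors was so restrictive in Theorem 7, one might expect it to exclude irregular exponentiations as well. We show that it does not.

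**Definition 11** (*Solvable logarithm*). A *solvable logarithm* is a group isomorphism $L:(\mathbb R^+,\cdot)\to(\mathbb R,+)$ with the following property. For every $n$, every subspace $T\subseteq\mathbb R^n$ with $T_+\ne\emptyset$ and every $v\in\mathbb R^n$, there is a $q\in T_+$ with $L(q)-v\perp T$.

By Lemma 1, the ordinary logarithm is solvable. The proof of that lemma minimizes a convex function, and this method is unavailable for a discontinuous $L$. We instead define $L$ gradually and solve one system of equations at a time.

The difficulty is that a system may force relations among the new arguments of $L$, or among their values, and these relations must agree with the part of $L$ already defined. We show that a relation forced on one side can always be imposed on the other. After finitely many such steps, generic choices on both sides match.

**Proposition 12.** *Let $K$ be a subfield of $\mathbb R$ with $|K|<\mathfrak c$. There is a solvable logarithm $L$ such that*
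$$\{x\in\mathbb R:L(\alpha^x)=xL(\alpha)\text{ for all }\alpha>0\}=K.$$
*Moreover, we may prescribe $L(\beta)=y$ and $L(\gamma)=y'$, provided that each of the pairs $(\log\beta,\log\gamma)$ and $(y,y')$ is linearly independent over $K$.*

Inserting this logarithm into (3) gives the operators we are looking for.

**Theorem 13.** *For every subfield $K$ of $\mathbb R$ with $|K|<\mathfrak c$ there is an operator satisfying* (P1), (P2°), (P3) *and* (P4) *with $K(*)=K$. One and the same function $F$ serves for all vocabularies.*

This gives a lower bound on a natural way of replacing regularity. Suppose we add the demand that $*$ agree with ME on all rule sets whose probabilities come from a set $X$. If $|X|<\mathfrak c$, then $X$ generates a field of size less than $\mathfrak c$, so ME is still not characterized. Even the set of all computable probabilities is not enough.

At an irrational probability, the departure from ME can be almost arbitrary.

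**Corollary 14.** *Let $r=A\rightsquigarrow B[x]$ be proper with $x$ irrational, and let $P$ be positive and not a model of $r$. A c-adaptation with factors $\alpha^+,\alpha^-$ equals $P*\{r\}$ for some operator satisfying* (P2°), (P3) *and* (P4) *iff $\log\alpha^+$ and $\log\alpha^-$ are linearly independent over $\mathbb Q$. In particular, all but countably many numbers in $(0,1)$ occur as the posterior probability of $A$.*

## 8. Independence and the main theorem

Given (P2), the postulates (P3) and (P4) are equivalent, since each yields ME. This equivalence also depends on regularity.

**Proposition 15.** *Among operators satisfying* (P2°)*, neither of* (P3) *and* (P4) *implies the other. Moreover,* (P2°), (P3) *and* (P4) *together do not imply that $P*\mathcal R=P$ whenever $P$ is a model of $\mathcal R$.*

The last property is derived for ME in [7, Corollary 32]. It is not one of the four postulates, and we do not claim it for any of our counterexamples.

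We can now summarize the results.

**Theorem 16** (Main Theorem). *Fix a vocabulary of at least three binary variables.*

(i) *A subset of the postulates* (P1)–(P4) *characterizes $*_e$ iff it contains* (P2) *and at least one of* (P3) *and* (P4)*. In these characterizations, the regularity clauses of* (P2) *may be replaced by measurability of each $F(x,\cdot)$.*

(ii) *If the regularity clauses are deleted, then the four postulates together force agreement with $*_e$ on all rule sets with rational probabilities. This is best possible: some operator satisfying them differs from $*_e$, for a suitable positive prior, on every proper rule with an irrational probability.*

## 9. Conclusion and future work

Among the four postulates there are exactly two minimal characterizing sets, and both contain the functional concept. Given the other postulates, its algebraic part extends agreement with ME from finitely many probabilities to all rational ones. Its regularity clauses account for the step from the rationals to the reals.

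Two questions remain open. We do not know which proper subfields of cardinality $\mathfrak c$ occur as $K(*)$. We also do not know which continuous functions $F$ admit a posterior for every admissible pair. The proof of Theorem 7 settles the second question for the power laws $\alpha^{c(x)}$, and Example 6 shows that other functions qualify.

## Appendix A. Proofs

We often partition $\Omega$ into nonempty *cells* and use only rules built from unions of cells. By (2), the ratio $q/p$ is then constant on each cell, so we may calculate with cell probabilities $p_j,q_j$. For disjoint unions of cells $U,V$ we write $(U:V)[x]$ for $U\cup V\rightsquigarrow U[x]$. A string such as $13$ denotes the union of cells $1$ and $3$.

We use the standard fact that an additive function $\mathbb R\to\mathbb R$ is linear if it is measurable or is bounded on one side on an interval [1].

**Proof of Lemma 1.** For $v\in T$, the function $\sum_jq_j(\log q_j-1-v_j)$ is strictly convex and coercive on the nonnegative vectors of $T$. Its minimum lies in $T_+$, because its slope from a boundary point towards a positive vector is $-\infty$. So it has exactly one stationary point in $T_+$, and stationarity means $\Phi(q)=v$. The derivative $h\mapsto\pi(h/q)$ of $\Phi$ is positive definite on $T$. The analytic inverse function theorem completes the proof. □

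**Proof of Lemma 2.** Both $S$ and $T$ are determined by the $P$-continuous models, which gives the first claim.

Let $Q\in\mathcal Q(P,\mathcal R_1)$. Its support is $S(P,\mathcal R_1)$, so a model of $\mathcal R_1\cup\mathcal R_2$ is $P$-continuous iff it is $Q$-continuous. Thus $(P,\mathcal R_1\cup\mathcal R_2)$ and $(Q,\mathcal R_1\cup\mathcal R_2)$ have the same $S$ and $T$, and $T\subseteq T(P,\mathcal R_1)$. By monotonicity of $Z$, we have $\langle z,L(q)\rangle=\langle z,L(p)\rangle$ for all $z\in Z(T)$. Hence the two sets (3) coincide. Applying $\chi$ gives (P3) and (P4). □

**Proof of Theorem 3.** *Proof of* (i). Call a nonzero vector *basic* if it spans the kernel of a $0/1$ matrix with $N$ columns. The kernel of any $0/1$ matrix is spanned by basic vectors. Indeed, choose a set of coordinates onto which the kernel projects bijectively. Appending unit rows for all but one of these coordinates leaves a line, and these lines span the kernel.

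In (3), take $L=\log$, and let $Z(T)$ be the span of the basic vectors in $T_0$. Each set $\mathcal Q(P,\mathcal R)$ contains $P*_e\mathcal R$ by (1). So Lemma 2 gives (P3) and (P4) for every $\chi$.

The space
$$Z'=\{z\in\mathbb R^S:z(\Omega)=z(A_iB_i)=z(A_i\overline{B_i})=0\text{ for all }i\}$$
is the kernel of a $0/1$ matrix and lies in $T_0$. Hence $Z'\subseteq Z(T)$. A model with support $S$ is a c-adaptation iff $\log(q/p)\perp Z'$. This proves (P1).

Now let $\mathcal R=\{r\}$, and let $z\in T_0$ be basic. Choose $N-1$ independent $0/1$ rows with kernel $\mathbb Rz$. Scale $z$ so that, for every $u$, the number $\langle u,z\rangle$ is the determinant of these rows together with the row $u$. Then $z(A)$ and $z(AB)$ are determinants of $0/1$ matrices of order $N$. By Hadamard's bound [4], they are integers of absolute value at most $H_N$.

Since $z(AB)=xz(A)$, the hypothesis on $x$ forces $z(A)=z(AB)=0$. Thus $Z(T)=Z'$, and $\mathcal Q(P,\{r\})$ consists of all c-adaptations. We let $\chi$ pick the desired one.

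*Proof of* (ii). Put $n=\lceil\log_2b\rceil$, $U=AB$ and $V=A\overline B$. Partition $\overline A$ into cells $C_k,D_k,D_k'$ for $0\le k<n$ and one more cell $O$. Write
$$a=\sum_{k\in I}2^k,\qquad b-a=\sum_{k\in J}2^k,\qquad I,J\subseteq\{0,\dots,n-1\}.$$
Let $\mathcal E$ consist of the events
$$C_k\cup D_k,\quad C_k\cup D'_k\quad(k<n),\qquad D_k\cup D_k'\cup C_{k+1}\quad(k<n-1),$$
$$U\cup\bigcup_{k\in I}D_k,\qquad V\cup\bigcup_{k\in J}D_k.$$
The cell vectors with sum zero over $\Omega$ and over each event in $\mathcal E$ are the multiples of one vector $z$. It is given by
$$z(C_k)=2^k,\quad z(D_k)=z(D_k')=-2^k,\quad z(U)=a,\quad z(V)=b-a,$$
with $z(O)$ chosen to make the total zero.

Choose a positive model $Q^\circ$ of $r$ with $b\,q^\circ(C_0)<q^\circ(A)$, and put $\mathcal R'=\{E[q^\circ(E)]:E\in\mathcal E\}$. A model of $\mathcal R'$ has cell vector $q^\circ+\tau z$ with $\tau\ge-q^\circ(C_0)$. It therefore gives $A$ positive probability and satisfies $r$. So $\mathcal R'$ and $\mathcal R'\cup\{r\}$ have the same models.

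Let $Q=P*\{r\}$. By (P3) and (P4),
$$P*\mathcal R'=P*(\mathcal R'\cup\{r\})=Q*(\mathcal R'\cup\{r\})=Q*\mathcal R'.$$
Applying (P1) at both ends shows that $\log(q/p)$ is a linear combination of $\mathbf 1$ and the $\mathbf 1_E$ with $E\in\mathcal E$. As a function on cells, it is therefore orthogonal to $z$. For the factors $\alpha^\pm$ of $Q$ this says
$$a\log\alpha^++(b-a)\log\alpha^-=0.$$
Hence $\log(q/p)\in\operatorname{span}\{\mathbf 1,w_r\}$, and (1) gives $Q=P*_e\{r\}$. □

**Proof of Corollary 4.** The irrational case follows from Theorem 3(i). In the rational case, the same part shows that forcing requires $b\le H_N\le N^{N/2}$, and so $\log_2b\le m2^{m-1}$. By Theorem 3(ii), it suffices that $2^{m-1}\ge3\lceil\log_2b\rceil+1$. The two bounds give the claim. □

For the next three proofs, put
$$\rho_x(s)=-\log F(x,e^s).$$
A rule with probability $x\in(0,1)$ and quotient $\alpha=e^s$ has the logarithmic factors $s-\rho_x(s)$ and $-\rho_x(s)$. For ME we have $\rho_x(s)=xs$.

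**Proof of Theorem 7.** Steps 1 and 2 adapt the proof of [7, Theorem 26].

*Step 1: certain rules.* Take three cells, a positive $P$, and $\mathcal R_1=\mathcal R_2=\{(1:2)[1]\}$. Each adjustment to this set multiplies the ratio of cell $1$ to cell $3$ by $\kappa_1$. So (P3) gives $\kappa_1^2=\kappa_1$, that is, $\kappa_1=1$. The rule $(2:1)[0]$ gives $\kappa_0=1$ in the same way.

*Step 2: linearity.* Take four cells, a positive $P$, $\mathcal R_1=\{(12:3)[x]\}$ and $\mathcal R_2=\{2[0]\}$. Put $t=x/(1-x)$. In the two-step adjustment, the quotients of the first rule are
$$e^{s_1}=\frac{tp_3}{p_1+p_2},\qquad e^{s_2}=\frac{p_1+p_2}{p_1}.$$
In the direct adjustment its quotient is $tp_3/p_1=e^{s_1+s_2}$. Comparing the ratio of cell $3$ to cell $4$ gives
$$\rho_x(s_1+s_2)=\rho_x(s_1)+\rho_x(s_2).$$
As $P$ varies, this holds for all $s_1\in\mathbb R$ and $s_2>0$. It extends to arbitrary $s_2$ by expanding $\rho_x(s_1+s_2+h)$ in two ways, with $h>|s_2|$. By measurability, $\rho_x(s)=\varphi(x)s$ for some function $\varphi:(0,1)\to\mathbb R$.

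Consequently, if all probabilities in $\mathcal R$ lie in $(0,1)$, then $Q=P*\mathcal R$ satisfies
$$\log(q/p)\in\operatorname{span}\{\mathbf 1,\ \mathbf 1_{A_iB_i}-\varphi(x_i)\mathbf 1_{A_i}\}.\tag{A.1}$$

*Step 3: strict comparisons are preserved.* For $x,y\in(0,1)$ put
$$z=(xy,\ (1-x)y,\ 1-y),\qquad\tilde z=(\varphi(x)\varphi(y),\ (1-\varphi(x))\varphi(y),\ 1-\varphi(y)).$$
We claim that, for all $E,G\subseteq\{1,2,3\}$,
$$z(E)<z(G)\ \Longrightarrow\ \tilde z(E)<\tilde z(G).\tag{A.2}$$

Let $\delta=z(G)-z(E)\in(0,1]$. On six cells consider
$$\mathcal R=\{(1:2)[x],\ \ (12:3)[y],\ \ (E\cup4)[\tfrac13],\ \ (G\cup45)[\tfrac13+\tfrac\delta6]\}.$$
Extend $z$ by
$$z_4=-z(E),\qquad z_5=z(E)-z(G),\qquad z_6=z(G)-1,$$
and extend $\tilde z$ by the same formulas. The positive models of $\mathcal R$ have exactly the cell vectors
$$q(\tau)=(0,0,0,\tfrac13,\tfrac\delta6,\tfrac23-\tfrac\delta6)+\tau z,\qquad0<\tau<\tfrac16 .$$
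Their fourth and sixth coordinates are at least $1/6$.

The vector $\tilde z$ is orthogonal to all generators in (A.1), regarded as functions on cells. So for every positive $P$ there must be a $\tau$ with
$$\sum_j\tilde z_j\log p_j=\sum_j\tilde z_j\log q_j(\tau)=\log\tau+\tilde z_5\log(\tfrac16-\tau)+O(1),$$
where the last term is bounded in $\tau$. Since $\tilde z$ is nonzero and has sum zero, it has a negative coordinate. The left side is therefore unbounded above as $P$ varies. If $\tilde z_5\ge0$, the right side is bounded above. Hence $\tilde z_5<0$, which proves (A.2).

*Step 4: $\varphi$ is the identity.* Taking $E=\emptyset$ in (A.2) shows that $0<\varphi<1$. Call $c\in(0,1)$ a *cut* if $x<c$ implies $\varphi(x)<c$ and $x>c$ implies $\varphi(x)>c$. Comparing $\{1,2\}$ with $\{3\}$ shows that $1/2$ is a cut.

Let $\theta(y)=(1-y)/y$, a decreasing function. Comparing $\{1\}$ and $\{2\}$ with $\{3\}$ gives
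$$x\lessgtr\theta(y)\Rightarrow\varphi(x)\lessgtr\theta(\varphi(y)),\qquad 1-x\lessgtr\theta(y)\Rightarrow1-\varphi(x)\lessgtr\theta(\varphi(y)).$$

Let $c$ be a cut and put $y_0=1/(1+c)$, so that $\theta(y_0)=c$. If $y<y_0$, choose $x\in(0,1)$ with $c<x<\theta(y)$. Then $c<\varphi(x)<\theta(\varphi(y))$, so $\varphi(y)<y_0$. The case $y>y_0$ follows with all inequalities reversed. Thus $1/(1+c)$ is a cut.

If $x<1-c$, choose $y<y_0$ with $\theta(y)<1-x$. Then $1-\varphi(x)>\theta(\varphi(y))>c$. The case $x>1-c$ again follows by reversing the inequalities. Thus $1-c$ is a cut.

A fraction $a/b\in(1/2,1)$ equals $1/(1+c)$ for $c=(b-a)/a$, which has a smaller denominator. By induction on the denominator, every rational number in $(0,1)$ is a cut. No rational number can then lie strictly between $x$ and $\varphi(x)$, so $\varphi(x)=x$. Together with Step 1 and (1), this gives $*=*_e$. □

**Proof of Theorem 9.** Define
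$$M_x(a,b)=b+\rho_x(a-b).$$
The logarithmic factors $(a,b)$ of a rule with probability $x$ satisfy $M_x(a,b)=0$. Also $M_x(a+c,b+c)=M_x(a,b)+c$ for all $a,b,c$.

*Step 1: $\rho_{1/2}(s)=s/2$.* On five cells consider
$$\mathcal R=\{13[\tfrac12],\,34[\tfrac14],\,(1:2)[\tfrac12]\},\qquad\mathcal R'=\{13[\tfrac12],\,34[\tfrac14],\,23[\tfrac12]\}.$$
The two common facts imply $q_1\ge1/4$, so these sets have the same models. Let $Q$ be a positive model with cell vector $(6,6,4,1,3)/20$. Given $s$, define $P$ by
$$\log(q/p)=\tfrac s2(\mathbf 1_1-\mathbf 1_2)+\text{const}.$$

For a set of facts, (P1) implies (1). Since $\mathbf 1_1-\mathbf 1_2=\mathbf 1_{13}-\mathbf 1_{23}$, we get $P*\mathcal R'=Q$. By (P4), also $P*\mathcal R=Q$. The vectors $\mathbf 1,\mathbf 1_{13},\mathbf 1_{34},\mathbf 1_1,\mathbf 1_2$ are linearly independent. So the rule $(1:2)[\frac12]$ has logarithmic factors $(s/2,-s/2)$, as required.

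*Step 2: comparing representations.* Take cells $1,\dots,k$ and one further cell $o$. Say that a rule set on cells $1,\dots,k$ *describes* a positive vector $z\in\mathbb R^k$ if its models are exactly the distributions with $(q_1,\dots,q_k)$ a positive multiple of $z$.

Given $u\in\mathbb R^k$, fix a positive prior with $p_j\propto z_je^{-u_j}$ for $j\le k$. After adjustment to a set describing $z$, the sum of the logarithmic factors on cell $j$ is
$$d_j=\log\frac{q_j}{p_j}-\log\frac{q_o}{p_o}=u_j-\lambda$$
for some real $\lambda$. By (P4), $\lambda$ is the same for all sets describing $z$.

*Step 3: additivity in $s$.* The vector $(x,1-x,x,1-x)$ is described by each of
$$\{(1:2)[x],\,(3:4)[x],\,(12:34)[\tfrac12]\},\qquad\{(1:2)[x],\,(1:3)[\tfrac12],\,(2:4)[\tfrac12]\}.$$
For the first set, $M_x(d_1,d_2)$ and $M_x(d_3,d_4)$ are the logarithmic factors of the last rule. By Step 1 they sum to zero, so
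$$2\lambda=M_x(u_1,u_2)+M_x(u_3,u_4).$$
For the second set, Step 1 shows that the first rule has logarithmic factors $(d_1+d_3,\,d_2+d_4)$. So
$$2\lambda=M_x(u_1+u_3,\,u_2+u_4).$$
Setting $u_2=u_4=0$ shows that $\rho_x$ is additive.

*Step 4: the laws in $x$.* The rules $(1:2)[x]$ and $(2:1)[1-x]$ describe the same vector. With $u=(s,0)$ we obtain $M_x(s,0)=M_{1-x}(0,s)$, that is,
$$\rho_x+\rho_{1-x}=\mathrm{id}.\tag{A.3}$$
Next put $x'=(1-x)y/(1-xy)$. The vector $(xy,(1-x)y,1-y)$ is described by each of
$$\{(1:2)[x],\,(12:3)[y]\},\qquad\{(2:3)[x'],\,(1:23)[xy]\}.$$
Computing $\lambda$ from both sets gives
$$M_y(M_x(u_1,u_2),u_3)=M_{xy}(u_1,M_{x'}(u_2,u_3)).$$
With $u=(s,0,0)$ this becomes
$$\rho_y\circ\rho_x=\rho_{xy}.\tag{A.4}$$
For $x+y<1$, Step 3, (A.3) and (A.4) yield
$$\rho_x+\rho_y=\rho_{x+y}\circ(\rho_{x/(x+y)}+\rho_{y/(x+y)})=\rho_{x+y}.$$

So $x\mapsto\rho_x$ has a unique additive extension to $\mathbb R$. It is given by $\rho_x=n\rho_{x/n}$ for integers $n>x>0$, by $\rho_0=0$ and by $\rho_{-x}=-\rho_x$. The extension satisfies (A.4), and $\rho_1=2\rho_{1/2}=\mathrm{id}$. Thus $\alpha^{\langle x\rangle}=\exp\rho_x(\log\alpha)$ is the required exponentiation.

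*Step 5: certain rules.* On cells $1,2,3,o$, the sets
$$\{(1:2)[\tfrac12],\,(1:3)[1]\},\qquad\{(1:2)[\tfrac12],\,(3:1)[0]\},\qquad\{(1:2)[\tfrac12],\,3[0]\}$$
have the same models and are admissible with any positive prior. By Step 1, they give $d_1+d_2=\log\kappa_1$, $\log\kappa_0$ and $0$, respectively. So (P4) implies $\kappa_0=\kappa_1=1$. □

**Proof of Corollary 10.** (i) We have $K(*)=\{x:\rho_x=x\cdot\mathrm{id}\}$. This set contains $1$ and is closed under differences and products. It is closed under inverses because $\rho_{1/x}=\rho_x^{-1}$. If all $x_i$ lie in it, then (2) reduces to (1).

(ii) For a single proper rule, the quotient is
$$\alpha=\frac x{1-x}\,\frac{p(A\overline B)}{p(AB)},$$
and it takes every positive value as $P$ varies. Moreover, $F(x,\alpha)$ is the value of $q/p$ on $A\overline B$ divided by its value on $\overline A$. So $*$ determines $F$, and any $\alpha$ with $F(x,\alpha)\ne\alpha^{-x}$ gives the required prior.

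(iii) Under the first hypothesis, $\rho_x=\varphi(x)\cdot\mathrm{id}$ for a unital ring endomorphism $\varphi$ of $\mathbb R$. Such a map fixes $\mathbb Q$ and preserves squares, hence order, so it is the identity. Under the second hypothesis, each additive function $x\mapsto\rho_x(s)$ is linear, and so it equals $x\rho_1(s)=xs$. In both cases $K(*)=\mathbb R$. □

**Proof of Proposition 12.** We construct a $K$-linear bijection $\ell:\mathbb R\to\mathbb R$ and put $L=\ell\circ\log$.

A *partial map* is a $K$-linear bijection $\ell:D\to D'$ between $K$-subspaces of $\mathbb R$ of cardinality less than $\mathfrak c$. An extension is *finite* if it adds finitely many dimensions. Since $D$ and $D'$ are proper subspaces, a finite extension can put any given real number into the domain or into the range.

*Claim A. Fewer than $\mathfrak c$ real-analytic functions on $\mathbb R^d$, none identically zero, are simultaneously nonzero at some point.*

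We use induction on $d$, the case $d=0$ being trivial. For each function $g$, only countably many $t$ have $g(t,\cdot)\equiv0$, because all such $t$ are zeros of one nonzero analytic function $g(\cdot,a)$. Fewer than $\mathfrak c$ values of $t$ are excluded altogether. Fix any other value and apply the induction hypothesis.

*Claim B. Let $T\subseteq\mathbb R^n$ be a subspace with $T_+\ne\emptyset$, and let $v\in\mathbb R^n$. Every partial map has a finite extension $\ell'$ such that $\ell'(\log q)$ is defined and lies in $v+T^\perp$ for some $q\in T_+$.*

We maintain a partial map $\ell:D\to D'$, a $K$-subspace $Y\subseteq K^n$ with real span $\overline Y$, and points $q^\circ\in T_+$ and $y^\circ\in v+T^\perp$. These define the candidate sets
$$\mathcal M=\{q\in T_+:\log q-\log q^\circ\perp T\cap\overline Y\},\qquad\mathcal A=y^\circ+(T+\overline Y)^\perp .$$
The invariant is
$$\langle u,\log q\rangle\in D\quad\text{and}\quad\ell(\langle u,\log q\rangle)=\langle u,y\rangle\qquad(u\in Y,\ q\in\mathcal M,\ y\in\mathcal A).\tag{A.5}$$
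It holds at the start, with $Y=0$ and arbitrary $q^\circ,y^\circ$.

We record two consequences of this setup. First, for $u\in Y$ the number $\langle u,y\rangle$ is constant on $\mathcal A$. Since $\ell$ is injective, $\langle\eta,\log q\rangle$ is constant on $\mathcal M$ for all $\eta\in Y$, and hence for all $\eta\in\overline Y$.

Second, by Lemma 1, $\Phi^{-1}$ parametrizes $\mathcal M$ analytically by the affine space
$$\Phi(q^\circ)+\bigl(T\cap(T\cap\overline Y)^\perp\bigr).$$
For $t\in T$ we have $\langle t,\log q\rangle=\langle t,\Phi(q)\rangle$. If $t\in T\setminus\overline Y$, this function therefore takes every real value on $\mathcal M$.

Let $u\in K^n\setminus Y$. Then $u\notin\overline Y$, since vectors of $K^n$ that are independent over $K$ are independent over $\mathbb R$. We replace $Y$ by $Y+Ku$ in either of the following cases.

*Case 1: $\langle u,y\rangle$ is constant on $\mathcal A$.* Then $u=t+\eta$ with $t\in T\setminus\overline Y$ and $\eta\in\overline Y$. So $\langle u,\log q\rangle$ takes every real value on $\mathcal M$. Put $\langle u,y^\circ\rangle$ into the range of $\ell$, and move $q^\circ$ within $\mathcal M$ so that
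$$\langle u,\log q^\circ\rangle=\ell^{-1}(\langle u,y^\circ\rangle).$$
Enlarging $Y$ leaves $T+\overline Y$ unchanged and adds $\mathbb Rt$ to $T\cap\overline Y$. Thus $\mathcal A$ is unchanged, and $\mathcal M$ shrinks to the level set of $\langle u,\log q\rangle$ through $q^\circ$.

*Case 2: $\langle u,y\rangle$ is not constant on $\mathcal A$, but $\langle u,\log q\rangle$ has a constant value $c$ on $\mathcal M$.* Put $c$ into the domain of $\ell$, and move $y^\circ$ within $\mathcal A$ so that $\langle u,y^\circ\rangle=\ell(c)$. Since $u\notin T+\overline Y$, enlarging $Y$ leaves $T\cap\overline Y$ unchanged. Thus $\mathcal M$ is unchanged, and $\mathcal A$ shrinks to the level set of $\langle u,y\rangle$ through $y^\circ$.

In both cases (A.5) now holds for $u$, and by $K$-linearity for the enlarged $Y$. After at most $n$ steps, neither case applies to any $u$. Then for every $u\in K^n\setminus Y$, the function $\langle u,\log q\rangle$ is nonconstant on $\mathcal M$, and $\langle u,y\rangle$ is nonconstant on $\mathcal A$.

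The sets $K^n\times D$ and $K^n\times D'$ have cardinality less than $\mathfrak c$. Claim A therefore gives $q\in\mathcal M$ and $y\in\mathcal A$ with
$$\langle u,\log q\rangle\notin D,\qquad\langle u,y\rangle\notin D'\qquad\text{for all }u\in K^n\setminus Y.$$
Define
$$\ell'(d+\langle u,\log q\rangle)=\ell(d)+\langle u,y\rangle\qquad(d\in D,\ u\in K^n).$$
If either the argument or the value is zero, then $u\in Y$, and (A.5) shows that the other is zero too. So $\ell'$ is well defined and injective, and it is a finite extension of $\ell$. Taking unit vectors for $u$ gives $\ell'(\log q)=y\in v+T^\perp$. This proves Claim B.

*Claim C. If $x\notin K$, then every partial map has a finite extension $\ell'$ with $\ell'(xs)\ne x\ell'(s)$ for some $s$.*

Choose $s$ with $(k+k'x)s\notin D$ for all $(k,k')\in K^2\setminus\{0\}$. This excludes fewer than $\mathfrak c$ values. Choose $e\notin D'$ and $e'\notin(D'+Ke)\cup\{xe\}$, and extend by $s\mapsto e$ and $xs\mapsto e'$.

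*The recursion.* Start with the zero map, or with the map $\log\beta\mapsto y$, $\log\gamma\mapsto y'$ if values are prescribed. There are $\mathfrak c$ tasks:

- put each real number into the domain and the range;
- apply Claim B to each triple $(n,T,v)$;
- apply Claim C to each $x\notin K$.

Enumerate the tasks by the ordinals below $\mathfrak c$. Carry them out in turn by finite extensions, taking unions at limit stages. At stage $\xi<\mathfrak c$, the domain has cardinality at most $\max(|K|,|\xi|)<\mathfrak c$, so the recursion can continue. The union is a $K$-linear bijection $\ell$ of $\mathbb R$, and $L=\ell\circ\log$ has all the stated properties. □

**Proof of Theorem 13.** Take $L$ from Proposition 12, put $\alpha^{\langle x\rangle}=L^{-1}(xL(\alpha))$, and use $Z(T)=T_0$ in (3).

For an admissible pair, solvability in $\mathbb R^S$ gives a $q\in T$, positive on $S$, with $L(q)-L(p)\perp T$. Normalizing $q$ changes $L(q)$ by a constant vector, which is orthogonal to $T_0$. So $\mathcal Q(P,\mathcal R)\ne\emptyset$, and Lemma 2 gives an operator satisfying (P3) and (P4).

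For any $Q\in\mathcal Q(P,\mathcal R)$ we can write, on $S$,
$$L(q/p)=s_0\mathbf 1+\sum_is_i(\mathbf 1_{A_iB_i}-x_i\mathbf 1_{A_i}).$$
The terms with $x_i\in\{0,1\}$ vanish on $S$. Put $\alpha_i=L^{-1}(s_i)$ and apply $L^{-1}$. This gives (2) with factors $\alpha_i^{\langle1-x_i\rangle}$ and $\alpha_i^{\langle-x_i\rangle}$ for $0<x_i<1$.

Hence (P1) and (P2°) hold, with $F(x,\alpha)=\alpha^{\langle-x\rangle}$ and $\kappa_0=\kappa_1=1$. This $F$ does not depend on the vocabulary. Finally, $\alpha^{\langle x\rangle}=\alpha^x$ iff $L(\alpha^x)=xL(\alpha)$, so $K(*)=K$. □

**Proof of Corollary 14.** Suppose that the two logarithms are independent. The numbers $1-x$ and $-x$ are also independent over $\mathbb Q$. So Proposition 12, with $K=\mathbb Q$, lets us prescribe $L(\alpha^+)=1-x$ and $L(\alpha^-)=-x$. In the preceding construction, the given c-adaptation then belongs to $\mathcal Q(P,\{r\})$, and we let $\chi$ pick it.

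Conversely, suppose that the c-adaptation is attained. The number $s=\log(\alpha^+/\alpha^-)$ is determined by $P$ and $r$, and it is nonzero because $P$ is not a model of $r$. By Theorem 9, for rational $(k,k')\ne(0,0)$,
$$k\log\alpha^++k'\log\alpha^-=\rho_{k(1-x)-k'x}(s).$$
The subscript is nonzero, so this map is invertible and the value is nonzero.

Finally, the c-adaptations are parametrized by $\log\alpha^-\in\mathbb R$, and independence fails only when $\log\alpha^-\in\mathbb Qs$. □

**Proof of Proposition 15.** Fix an irrational $x\in(1/2,1)$. On four cells let $\mathcal R=\{(1:2)[x],\,13[\frac12]\}$. For $0<\tau<1/(2x)$, let $Q_\tau$ be the model that is uniform within cells and has cell vector
$$q(\tau)=(x\tau,\ (1-x)\tau,\ \tfrac12-x\tau,\ \tfrac12-(1-x)\tau).$$
Fix $\sigma$ in the same interval. For $\tau>\sigma$ put
$$\beta=\frac{q_1(\tau)q_3(\sigma)}{q_3(\tau)q_1(\sigma)}>1,\qquad\gamma=\frac{q_2(\tau)q_4(\sigma)}{q_4(\tau)q_2(\sigma)}>1 .$$
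As $\tau\to1/(2x)$, we have $\beta\to\infty$, while $\gamma$ stays bounded. By continuity, $\log\beta/\log\gamma$ is irrational for some $\tau$. For this $\tau$, take $K=\mathbb Q$ and prescribe $L(\beta)=1-x$ and $L(\gamma)=-x$.

The cell vectors of the members of $T_0$ are multiples of $(x,1-x,-x,x-1)$, and $xL(\beta)+(1-x)L(\gamma)=0$. So, with $Z(T)=T_0$, the set $\mathcal Q(Q_\sigma,\mathcal R)=\mathcal Q(Q_\tau,\mathcal R)$ contains both $Q_\sigma$ and $Q_\tau$. By the proof of Theorem 13, every way of selecting from the sets (3) satisfies (P2°). We select in three ways.

First, use a single choice function that picks $Q_\tau$ from this set. Then (P3) and (P4) hold, but $Q_\sigma*\mathcal R\ne Q_\sigma$.

Second, let the choice function depend on the rule set. Lemma 2 still gives (P3). Pick $Q_\tau$ for $\mathcal R$ and $Q_\sigma$ for the equivalent set $\{(2:1)[1-x],\,13[\frac12]\}$. Then (P4) fails.

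Third, let the choice function depend on the prior. Lemma 2 still gives (P4). Arrange that $Q_\sigma*\mathcal R=Q_\tau$ and $Q_\tau*\mathcal R=Q_\sigma$. Then (P3) fails for $\mathcal R_1=\mathcal R_2=\mathcal R$. □

**Proof of Theorem 16.** In (i), sufficiency follows from Theorem 7 and Corollary 10(iii). A subset without (P2) is insufficient by Theorem 3(i). A subset containing neither (P3) nor (P4) is insufficient by Example 6. Part (ii) follows from Corollary 10(i) and (ii), together with Theorem 13 for $K=\mathbb Q$. □
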